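# The Finite Termination Property of the Cauchy Step for the Minimum Circumscribed Ball Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether steepest descent with exact line search (the Cauchy step size) finds the minimum circumscribed ball of $m$ points in $\mathbb R^n$ after finitely many steps in exact arithmetic. In the plane it always does, in fewer than $4m^2$ steps. In any dimension it does if no five data points lie on a common sphere, which covers almost all spatial data. These results are sharp. Five cospherical points in $\mathbb R^3$ can make the iterates converge to a wrong center, and for $n\ge4$, $m\ge7$ this happens on an open set of data. The limit radius is at most $\sqrt2$ times the optimal one, and this factor is best possible for $n\ge3$. For $m$ uniform random points on a sphere in $\mathbb R^3$, the iteration started at the centroid converges to the center but, with probability tending to one, never terminates.

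**Keywords:** minimum circumscribed ball, mini–max problem, steepest descent, exact line search, finite termination, coordinate measuring.

## 1. Introduction

A coordinate measuring machine assesses a work piece by fitting geometrical elements to a large set of scanned points in $\mathbb R^n$, where $n=2$ or $n=3$. One standard element is the minimum circumscribed ball. Its center minimizes the largest distance to the data, which is a convex but non-smooth function.

Gläser, Grossmann and Lunze [6] treat this problem by steepest descent. They start at the centroid, end each step when a new data point becomes active, and trace finite termination to this step size rule. The methods in [5, 8] shrink an enclosing ball in a similar way. For comparison, [6] also runs steepest descent with the Cauchy step size, that is, with exact line search. This method needed only 3 to 9 iterations, and in five of the six tests it needed no more than the proposed one. So does the Cauchy step have the finite termination property as well?

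For general non-smooth convex functions it does not. The planar examples of Dem'janov and Malozemov [4], Wolfe [9] and Hiriart-Urruty and Lemaréchal [7, p. 363] zigzag to non-optimal points. Asl and Overton [1] review them and treat inexact line searches. Even for smooth convex functions in the plane the iterates may fail to converge [3]. These examples use functions designed for the purpose. In the ball problem only the data points can be chosen, all pieces have the same Hessian, and all active gradients have the same length. We have not found the question treated for this problem.

We answer it in every dimension. All statements refer to exact arithmetic, and the negative ones hold for the start at the centroid.

- In the plane the method always terminates (Theorem 1).
- An infinite run has an accumulation point with at least five farthest data points. Hence the method terminates for almost all data in $\mathbb R^3$ (Theorem 2).
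- In $\mathbb R^3$, five cospherical points can cause convergence to a wrong center. From dimension four on, this failure is stable under all small perturbations of the data (Theorem 4).
- For $n\ge3$ the worst ratio of the limit radius to the optimal radius is $\sqrt2$, as a supremum (Theorems 3 and 5).

Section 5 applies this to the test problems of [6]. In their natural random models, the method terminates on imperfect balls almost surely, while on densely sampled perfect balls it most likely does not (Theorem 6).

## 2. Problem definition

Let $p^1,\dots,p^m\in\mathbb R^n$, $m\ge2$, be distinct. We consider

$$F(x):=\max_i f_i(x)\to\min!\qquad\text{with}\qquad f_i(x):=\tfrac12|x-p^i|^2 .$$

The optimal radius is $\bar r:=\sqrt{2\min F}$, and $I_0(x):=\{i:f_i(x)=F(x)\}$ is the active set. Let $c(x)$ be the point of $\operatorname{conv}\{p^i:i\in I_0(x)\}$ nearest to $x$. Then $x$ is optimal if and only if $c(x)=x$ [6, Lemma 1]. Otherwise $c(x)-x$ is the direction of steepest descent [4].

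For non-optimal $x$ we put $c:=c(x)$ and

$$T=T(x):=\{i\in I_0(x):\langle p^i-c,x-c\rangle=0\},\qquad \rho^2=\rho(x)^2:=2F(x)-|x-c|^2 .$$

**Lemma 1.** *We have $c\in\operatorname{conv}\{p^i:i\in T\}$. Further, $|p^i-c|=\rho$ for $i\in T$, and $|p^i-c|<\rho$ for $i\in I_0(x)\setminus T$.*

*Proof.* Since $c$ is a projection, $\langle p^i-c,x-c\rangle\le0$ for all active $i$. So only indices of $T$ can occur in a convex representation of $c$. For active $i$ we also have $|p^i-c|^2=\rho^2+2\langle p^i-c,x-c\rangle$. □

Thus the ball with center $c$ and radius $\rho$ is the minimum circumscribed ball both of the active points and of the points with index in $T$. In particular, $c$ and $\rho$ depend only on the set $I_0(x)$, and $|I_0(x)|\ge2$ implies $|T|\ge2$. If $c=\sum_{i\in T}\lambda_ip^i$ is a convex representation, then

$$f_T(y):=\sum_{i\in T}\lambda_if_i(y)=\tfrac12\left(|y-c|^2+\rho^2\right)\qquad(y\in\mathbb R^n).\tag{1}$$

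On the *search line* $x(t):=x+t(c-x)$ we have $f_i=f_T$ for $i\in T$. For $i\in I_0(x)\setminus T$ and $t>0$ we have $f_i<f_T$, because $f_i-f_T$ is affine, zero at $t=0$ and negative at $t=1$.

## 3. Algorithm

**Algorithm C** (steepest descent with the Cauchy step size)

1. Choose $x^0$, for instance the centroid of the data, and set $k:=0$.
2. If $c(x^k)=x^k$, return $x^k$.
3. Let $x^{k+1}$ be the minimizer of $F$ on the line through $x^k$ and $c(x^k)$.
4. Set $k:=k+1$ and go to 2.

We write $I_k:=I_0(x^k)$. The *slope* of an index $j$ is the derivative of $f_j$ in the search direction at the end point of the step. The end point is characterized by having an active index of slope $\le0$ and an active index of slope $\ge0$. Since $F-\frac12|\cdot|^2$ is convex,

$$F(x^k)-F(x^{k+1})\ge\tfrac12|x^{k+1}-x^k|^2>0.\tag{2}$$

**Lemma 2.** *Let a step lead from $x$ to a non-optimal point $x'$. Then $x'$ lies strictly between $x$ and $c$, and the step is of one of two types:*

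- *a* holding step, *with $T\subsetneq I_0(x')$ and $\rho(x')>\rho(x)$;*
- *a* jump, *with $I_0(x')\cap I_0(x)=\emptyset$.*

*Proof.* The function $e(t):=F(x(t))-f_T(x(t))$ is convex and nonnegative, and $e(0)=0$. If $e(1)=0$, then $T$ is active at $c$, so $c$ is optimal and $x'=c$. Hence $e(1)>0$. Then $F(x(t))$ has a positive left derivative at $t=1$, and $x'=x(t')$ with $0<t'<1$.

If $e(t')>0$, the step is a jump. Otherwise $T\subset I_0(x')$. The indices of $T$ have negative slope, so some other $j\in I_0(x')$ has slope $\ge0$. The affine function $f_j-f_T$ is then positive at $c$, which means $|p^j-c|>\rho$. Uniqueness of the minimum circumscribed ball gives $\rho(x')>\rho(x)$. □

The rule of [6], with each step ending at $c$ at the latest, keeps $T$ active. The growth of $\rho$ then gives finite termination. Our difficulty is that a jump may decrease $\rho$.

**Theorem 1.** *For $n=2$, Algorithm C terminates after fewer than $4m^2$ steps, for all data and all starting points.*

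*Proof.* By (2), no line is searched twice. If $|I_k|\ge2$, then the points $x(t)$ with small $t>0$ have the active set $T$, and $|T|\ge2$. So the search line contains an edge of the farthest-point Voronoi diagram. This diagram has at most $2m-3$ edges [2, Section 7.4], which bounds the number of such steps.

The other steps form at most $2m-2$ blocks of consecutive steps with $|I_k|=1$. If $|I_k|=|I_{k+1}|=1$, then the new active index has slope zero, so the two search lines are perpendicular. Within a block, every search line therefore passes through a data point and has one of two directions. Hence a block has at most $2m$ steps, and the total is at most $2m-3+2m(2m-2)$. □

We now study an infinite run in any dimension. The iterates are bounded, $F(x^k)$ decreases to a limit $F^*$, and $|x^{k+1}-x^k|\to0$ by (2). Put

$$h_k:=F(x^k)-F^*>0,\qquad \varphi_i^k:=f_i(x^k)-F^*,\qquad r_i^k:=|x^k-p^i| .$$

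We call $i$ *high* at time $k$ if $\varphi_i^k>0$, and *low* at time $k$ if $\varphi_i^k\le-h_k$. Active indices are high.

**Lemma 3.** *In an infinite run the following holds for all large $k$.*

(a) *If the step from $x^k$ is a jump, then some index of $I_{k+1}$ is high and inactive at time $k$.*

(b) *Suppose some $j\in I_k$ has slope zero in the step from $x^{k-1}$. Then $\varphi_i^k=-h_k$ for $i\in T(x^{k-1})$, and all of $I_{k-1}$ is low at time $k$. This applies whenever $|I_k|=1$.*

(c) *If $|I_k|=1$, then some index of $I_{k-1}$ is low at time $k+1$.*

(d) *If $I_k=\{j\}$ and $i$ is low at time $k$, then $r_i^{k+1}+r_j^{k+1}\le r_i^k+r_j^k$, and $i,j$ are not both high at time $k+1$.*

*Proof.* (a) An index $j\in I_{k+1}$ of slope $\le0$ satisfies $f_j(x^k)>f_j(x^{k+1})>F^*$.

(b) Let $c,T,\rho$ belong to $x^{k-1}$. Slope zero means $p^j-x^k\perp c-x^k$. By (1),

$$f_j(x^k)+f_T(x^k)=\tfrac12\left(|p^j-c|^2+\rho^2\right).$$

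The right side takes only finitely many values during the run. The left side tends to $2F^*$, because the step lengths tend to zero. So both sides equal $2F^*$ for large $k$, and $f_T(x^k)-F^*=-h_k$.

(c) We keep this notation. The step from $x^k$, of length $s$ say, is directed to $p^j$ and so is perpendicular to $c-x^k$. By (1) it increases $f_T$ by $s^2/2$, and $s^2/2\le h_k-h_{k+1}$ by (2). Thus $f_T(x^{k+1})-F^*\le-h_{k+1}$. Since $f_T$ is an average of the $f_i$, $i\in T$, one of these indices is low.

(d) The step decreases $r_j$ by its length and increases $r_i$ by at most its length. Moreover $\varphi_i^k+\varphi_j^k\le0$ gives $r_i^k+r_j^k\le2\sqrt{2F^*}$. So $r_i^{k+1}$ and $r_j^{k+1}$ cannot both exceed $\sqrt{2F^*}$. □

**Theorem 2.** *In any dimension, an infinite run of Algorithm C has an accumulation point with at least five active indices. In particular, if no five data points lie on a common sphere, the algorithm terminates from every starting point. For $n=3$ this holds for almost all data.*

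*Proof.* Suppose that every accumulation point has at most four active indices. The step lengths tend to zero. So by compactness, from some time on, any five consecutive active sets together contain at most four indices. We consider only such late times and count indices within such a window.

*Step 1: eventually $|I_k|\le2$.* Let $|I_k|\ge3$, and suppose that the step from $x^k$ is a jump. Then $I_{k+1}=\{j\}$, and the three other indices are low at time $k+1$ by (b). The next step cannot be a jump, by (a). It cannot be a holding step, by (d).

So the step from $x^k$ is a holding step. Since $|T(x^k)|\ge2$, we get $|I_{k+1}|\ge3$. By induction $\rho$ increases strictly forever, although it takes only finitely many values. This contradiction proves the claim.

Consequently every late step from a two-element active set is a jump. By (a), at least three indices are high at such a time.

*Step 2: if $|I_k|=1$, then $|I_{k+1}|=1$.* Let $I_k=\{j\}$. At least two indices are low at time $k$. If $|I_{k-1}|=2$, this is (b). If $|I_{k-1}|=1$, then its element is low by (b), and an element of the disjoint set $I_{k-2}$ is low by (c).

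If $j$ is high at time $k+1$, then these two indices are not, by (d). If $j$ is not high at time $k+1$, then by (c) neither is some index of $I_{k-1}$. In both cases at most two indices are high at time $k+1$, so $|I_{k+1}|\ne2$.

Hence either all late active sets have two elements, or all have one.

*Step 3: two elements.* All steps are jumps, so $I_{k+2}=I_k=\{a,b\}$. We have $f_a=f_b$ at $x^{k+1}$, because $T(x^k)=\{a,b\}$, and also at $x^{k+2}$. Thus $a$ and $b$ have the same slope in the step to $x^{k+2}$, and this slope must be zero. By (b), both other indices are low at time $k+2$. This contradicts (a).

*Step 4: one element.* Write $I_k=\{j_k\}$. At time $k$ the distinct indices $j_{k-2},j_{k-1}$ are low, by (c) and (b), while $j_{k+1}$ is high, by (a). So any four consecutive indices are distinct, and $j_{k+2}=j_{k-2}$. Fix $k$, and put $a:=j_{k-2}$, $b:=j_k$ and $S_l:=\varphi_a^l+\varphi_b^l$. By (a)–(c),

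$$\varphi_a^k\le-h_k,\qquad\varphi_b^k=h_k,\qquad 0<\varphi_a^{k+1}<h_{k+1},\qquad\varphi_b^{k+1}=-h_{k+1}.$$

Hence $S_{k+1}<0$. Both values at time $k+1$ lie between the two values at time $k$, so $|r_a-r_b|$ decreases in this step. By (d), $r_a+r_b$ does not increase. Therefore $r_a^2+r_b^2$ does not increase, that is, $S_{k+1}\le S_k$.

The next step, of length $s$ say, starts perpendicular to $p^b-x^{k+1}$ and ends perpendicular to $p^a-x^{k+2}$. It raises $f_b$ by $s^2/2$ and lowers $f_a$ by $s^2/2$, so $S_{k+2}=S_{k+1}$. At time $k+2$ the argument repeats with $a$ and $b$ exchanged. Thus $S_l\le S_{k+1}<0$ for all $l>k$.

But each of $a,b$ is active at every fourth iterate, and the step lengths tend to zero. So $S_l\to0$, a contradiction. □

Even an infinite run cannot end up arbitrarily far from the optimum.

**Theorem 3.** *In every infinite run the limit radius $r^*:=\sqrt{2F^*}$ satisfies $r^*\le\sqrt2\,\bar r$.*

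*Proof.* Let $j\in I_{k+1}$ have slope $\ge0$. By Lemma 2, $\langle p^j-x^{k+1},c(x^k)-x^{k+1}\rangle\le0$. Hence $\langle p^j-x^{k+1},p^i-x^{k+1}\rangle\le0$ for some $i\in I_k$. This gives

$$4\bar r^2\ge|p^i-p^j|^2\ge2f_i(x^{k+1})+2f_j(x^{k+1}),$$

and the right side tends to $2(r^*)^2$. □

## 4. Counterexamples

Let $p^i=-g^i$ with $|g^i|=R$ for all $i$. Then

$$F(x)=\tfrac12\left(|x|^2+R^2\right)+\max_i\langle g^i,x\rangle .$$

So $I_0(y)$ consists of the indices that maximize $\langle g^i,y\rangle$, and it does not change under positive scaling of $y$. Let $d(y)$ be the shortest vector in $\operatorname{conv}\{g^i:i\in I_0(y)\}$. We call $(y^k)$ a *model run* with margin $\gamma>0$ if, for all $k$,

- $y^{k+1}=y^k-s_kd(y^k)$ with $s_k>0$, and
- the numbers $\langle g^i,d(y^k)\rangle$, $i\in I_0(y^{k+1})$, include one that is $\ge\gamma$ and one that is $\le-\gamma$.

The next lemma shows that the quadratic term only rescales such a run. A related rescaling is used for the BFGS method in [10].

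**Lemma 4.** *Let $(y^k)$ be a model run with margin $\gamma$ and $|y^k|\le M$. Let $\tau>0$ satisfy $2R\tau M+\tau^2M^2<\gamma$. Then Algorithm C started at $\tau y^0$ generates $x^k=\tau_ky^k$ with $\tau=\tau_0>\tau_1>\dots>0$. Additional data points of norm at most $R'<R-2\tau M$ do not change this run, and they are inactive at its accumulation points.*

*Proof.* Let $x=\tau_ky^k$ and $d=d(y^k)$. The product $\langle g,x\rangle$ is constant on the convex hull of the active $g^i$. So $|x+g|$ is minimal there at $g=d$, and $c(x)=-d$. Hence

$$x':=\frac{x-\tau_ks_kd}{1+\tau_ks_k}=\tau_{k+1}y^{k+1},\qquad\tau_{k+1}:=\frac{\tau_k}{1+\tau_ks_k},$$

lies between $x$ and $c(x)$. The slope of $i$ at $x'$ is a positive multiple of $-\langle g^i+x',d+x'\rangle$. This differs from $-\langle g^i,d\rangle$ by less than $\gamma$. So active slopes of both signs occur, and $x'$ is the next iterate.

The additional points are inactive on the whole ball $|x|\le\tau M$. The characterization of a step involves only the indices that are active at its two ends. □

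**Example A** ($n=3$, $R^2=18$). Let

$$g^1=(3,0,3),\quad g^2=(-1,-1,-4),\quad g^3=(1,-4,1),\quad g^4=(-1,1,-4),\quad g^5=(1,4,1),$$

and put $y^1=(104/3,\,13,\,-65/3)$, $y^0=y^1+3g^1$.

**Example B** ($n=4$, $R^2=12$). Choose $u,v\in\mathbb R^2$ with $|u|^2=11$, $|v|^2=8$ and $\langle u,v\rangle=-7$. These vectors are linearly independent. Let

$$g^1=(2\sqrt3,0,0,0),\quad g^2=(0,1,u),\quad g^3=(-\sqrt3,1,v),\quad g^4=(0,1,-u),\quad g^5=(-\sqrt3,1,-v).$$

These five points are affinely independent. Put $y^1=(0,6,z)$, where $\langle u,z\rangle=\langle v,z\rangle=-6$, and $y^0=y^1+4g^3$.

Table 1 lists three steps $y^{k+1}=y^k-\alpha w$ for each example. In each row, the products $\langle g^i,w\rangle$ agree on the indices used in $w$ and are larger on any other active index. Hence $w$ is a positive multiple of $d(y^k)$. The products take both signs on the next active set.

**Table 1.** Model runs for Examples A and B

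| Example | $k$ | $(\langle g^i,y^k\rangle)_i$ | $I_0(y^k)$ | $w$ | $(\langle g^i,w\rangle)_i$ | $\alpha$ |
|---|---|---|---|---|---|---|
| A | 0 | (93, −6, −21, 20, 83) | {1} | $g^1$ | (18, −15, 6, −15, 6) | 3 |
| A | 1 | (39, 39, −39, 65, 65) | {4,5} | $g^4+g^5$ | (−9, 7, −23, 17, 17) | 1 |
| A | 2 | (48, 32, −16, 48, 48) | {1,4,5} | $g^1+g^4$ | (3, 1, −3, 3, 5) | 12 |
| A | 3 | (12, 20, 20, 12, −12) | {2,3} | | | |
| B | 0 | (−24, −24, 48, 44, −4) | {3} | $g^3$ | (−6, −6, 12, 8, −4) | 4 |
| B | 1 | (0, 0, 0, 12, 12) | {4,5} | $g^4+g^5$ | (−6, −2, 4, 6, 6) | 1 |
| B | 2 | (6, 2, −4, 6, 6) | {1,4,5} | $3g^1+3g^4+4g^5$ | (12, 2, −10, 12, 12) | 1/2 |
| B | 3 | (0, 1, 1, 0, 0) | {2,3} | | | |

Both examples have an orthogonal symmetry $\sigma$ that fixes $g^1$ and exchanges $g^2\leftrightarrow g^4$ and $g^3\leftrightarrow g^5$. The table shows $y^3=\lambda\sigma y^1$, with $\lambda=4/13$ in Example A and $\lambda=1/12$ in Example B. So both runs continue forever and converge to $0$.

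In both examples $0\notin\operatorname{conv}\{g^i\}$. Indeed, all $g^i$ have a positive scalar product with $(2,0,-1)$ in Example A and with $(1,3,0,0)$ in Example B. Hence $0$ is not optimal.

**Theorem 4.** *Let $m\ge7$, and start Algorithm C at the centroid.*

(a) *There are $m$ points in $\mathbb R^3$ for which the iterates converge to a non-optimal point with exactly five active indices.*

(b) *For every $K$ there are $m$ points in $\mathbb R^3$, no five on a common sphere, that need more than $K$ steps.*

(c) *For every $n\ge4$ there is a nonempty open set of data in $(\mathbb R^n)^m$ on which the iterates converge to a non-optimal point.*

*Proof.* In both examples $|\sum g^i|<1.2R$. Fix $R'\in(0.6R,R)$ and a small $\tau$. We can then add $m-5\ge2$ distinct points of norm $R'$ whose sum is $m\tau y^0+\sum g^i$. This moves the centroid to $\tau y^0$. Lemma 4 applied to Example A proves (a).

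Each step in the examples persists under small perturbations of the data and of its initial point, provided the initial active set is kept. To see this, note that the active points are affinely independent. The point $c$ lies in the relative interior of the simplex given by $T$, and all other active points satisfy a strict inequality. So $T$ is preserved and $c$ varies continuously. The new active set is either a pair or $T$ with one more index. The end point is the simple root of one affine equation $f_a=f_b$, and all remaining conditions are strict inequalities. The same reasoning applies to the steps of the model runs.

Since $|I_0(x^0)|=1$, the first $K+1$ steps in (a) persist on an open set of data. Data with no five cospherical points are dense, which proves (b).

For (c), embed Example B in $\mathbb R^n$ and perturb the five points slightly. Move the origin to their circumcenter within their affine hull, which depends continuously on them. We obtain vectors $\tilde g^i$ of equal length close to $g^i$. For $\tilde y^0$ close to $y^0$, the model run has the same active sets as before up to $\tilde y^7$.

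A model step depends on $y$ only through $\Delta(y):=(\langle\tilde g^i-\tilde g^1,y\rangle)_i$, and its length is positively homogeneous in $\Delta(y)$. At both $\tilde y^3$ and $\tilde y^7$ the active set is $\{2,3\}$. At both points the indices $1,4,5$ are tied exactly, since they formed the set $T$ of the preceding step. These conditions determine $\Delta$ up to a positive factor. Hence

$$\Delta(\tilde y^7)=\tilde\lambda\,\Delta(\tilde y^3)\qquad\text{with $\tilde\lambda$ close to }1/144 .$$

The run therefore repeats these four steps forever, with geometrically decreasing lengths. So it converges, and $M$ and $\gamma$ can be chosen uniformly for all small perturbations. The distance of $\operatorname{conv}\{\tilde g^i\}$ from the origin is also uniformly positive.

Now fix $\tau$ so small that Lemma 4 applies to all these runs, with strict inequalities, and that $\tau M$ is below this distance. If all $m$ points are perturbed sufficiently little, the centroid is $\tau\tilde y^0$ with $\tilde y^0$ close to $y^0$. The iterates $\tau_k\tilde y^k$ then converge to a point outside the convex hull of its active points. Such a point is not optimal. □

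The next example lifts a planar zigzag of the type in [7] to a sphere.

**Theorem 5.** *For every $n\ge3$, the factor $\sqrt2$ in Theorem 3 cannot be decreased, even for the start at the centroid.*

*Proof.* It suffices to take $n=3$. For small $\eta>0$ let $a=(1,\eta)$ and $b=(1+2\eta,-3\eta)$. Let $a',b'$ arise by exchanging the two coordinates, and put $\zeta:=\sqrt{|b|^2-|a|^2}$. As vectors $g^i$ we take

$$(a,\pm\zeta),\quad(b,0),\quad(a',\pm\zeta),\quad(b',0),$$

which all have length $R=|b|$.

At $y^0=(2,1,0)$ exactly the first three are active. Since $\langle b-a,a\rangle=\eta(2-4\eta)>0$, we have $d(y^0)=(a,0)$. With $s_0=3/(2-\eta)$ we get

$$y^1=\frac{1-2\eta}{2-\eta}\,(1,2,0).$$

There the last three vectors are active, and $\langle a',a\rangle=2\eta>0>2\eta^2-2\eta=\langle b',a\rangle$. By symmetry this continues to a model run with limit $0$. Lemma 4 gives $r^*=R$.

Adding sufficiently many points of norm at most $\eta$ moves the centroid to $\tau y^0$. All data points lie within $1/\sqrt2+o(1)$ of $-(\frac12,\frac12,0)$ as $\eta\to0$, while $R\to1$. Hence $r^*/\bar r\to\sqrt2$. □

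## 5. The computational experiments revisited

The examples RANDOM and CIRCLE of [6] consist of random points in a thin shell, and the examples IDEAL of random points on a sphere in $\mathbb R^3$. We model both by independent, uniformly distributed points.

For a shell of positive thickness and $n\le3$, Algorithm C terminates almost surely by Theorems 1 and 2. For $n\ge4$ and $m\ge7$ the run from the centroid converges to a wrong center with positive probability. This follows from the proof of Theorem 4(c), because the data can be scaled so that both $R'$ and $R$ lie inside the shell. The perfect sphere behaves differently.

**Theorem 6.** *Let $p^1,\dots,p^m$ be independent and uniform on the unit sphere of $\mathbb R^3$, and put $\theta:=6\sqrt{(\ln m)/m}$. With probability tending to one as $m\to\infty$, the optimal center is $0$, and Algorithm C started at the centroid satisfies*

$$0<|x^{k+1}|\le\tan\theta\,|x^k|\qquad\text{for all }k\ge0 .$$

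*In particular it does not terminate.*

*Proof.* We use the notation of Section 4 with $R=1$, and write $d^k:=d(x^k)$. With probability tending to one, $|x^0|\le\theta$ and every direction is within angle $\theta$ of some $g^i$. The first property follows from $\mathbb E|x^0|^2=1/m$. The second follows from a union bound over $O(\theta^{-2})$ caps of radius $\theta/2$. We assume both. Then $0$ is optimal, and all active $g^i$ at a point $x\ne0$ are within angle $\theta$ of $x$.

*Contraction.* The vector $x^k+d^k$ is within angle $\theta$ of $x^k$. So the search line contains a point of norm at most $s:=|x^k|\sin\theta$. Comparing values of $F$ gives

$$\tfrac12|x^{k+1}|^2+|x^{k+1}|\cos\theta\le\tfrac12s^2+s .$$

Hence $|x^{k+1}|\cos\theta\le s$, which is the upper bound.

*General position.* A sum of $N\ge4$ uniform unit vectors has the characteristic function $(\sin|\xi|/|\xi|)^N$, whose $L^1$ norm on $\mathbb R^3$ is $O(N^{-3/2})$. Therefore, conditionally on any four or fewer data points,

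$$x^0\text{ has a density bounded by }O(m^{3/2}).\tag{3}$$

Call a line *special* for an index set $J$ if it is spanned by $g^u+g^v$, or given by $f_u=f_v=f_w$, with distinct indices outside $J$. Almost surely, no plane $(g^j-g^l)^\perp$ contains a line that is special for $\{j,l\}$. By (3), almost surely $I_0(x^0)$ is a singleton $\{i\}$, the vectors $x^0$ and $g^i$ span a plane, and this plane contains no line that is special for $\{i\}$.

*Induction.* Suppose that $x^k$ and $d^k$ span a plane $\Pi_k$, and that either $k=0$ or $I_k=\{j,l\}$. In the second case $\Pi_k=(g^j-g^l)^\perp$. The search line lies in $\Pi_k$ and misses $0$, so $x^{k+1}\in\Pi_k\setminus\{0\}$.

The step is a jump. Otherwise $d^k$ and all active $g^i$ would be within angle $\theta$ of $x^{k+1}$, and all active slopes would be negative. Since $\Pi_k$ contains no line that is special for $I_k$, we get $|I_{k+1}|\le2$. If $|I_{k+1}|=2$, then $d^{k+1}\notin\Pi_k$, and the induction continues.

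It remains to exclude a first $k$ with $I_{k+1}=\{u\}$. In that case $u\notin I_k$ has slope zero, so

$$|\langle g^u,d^k\rangle|\le3|x^{k+1}|,\qquad\operatorname{dist}(g^u,\Pi_k)\le\theta .\tag{4}$$

We bound the probability by a union bound over the indices involved.

- *Case $k=0$.* Here $\langle g^u,g^i\rangle=O(\theta^2)$, which has probability $O(\theta^2)$. By (4), $g^u$ is within $O(\theta)$ of a unit vector of $\Pi_0$ perpendicular to $g^i$. So $x^0$ lies within $\theta$ of $0$, within $\theta^2$ of $\mathbb Rg^i$, and within $O(\theta^3)$ of $\operatorname{span}(g^i,g^u)$. This set has volume $O(\theta^6)$. By (3) the total probability is $O(m^2\theta^2\cdot m^{3/2}\theta^6)$.

- *Case $k=1$.* Let $I_1=\{j,l\}$. Then $|g^j-g^l|\le2\theta$, which has probability $O(\theta^2)$. Given $g^j$ and $g^l$, (4) confines $g^u$ to an area $O(\theta^4)$. In the first step, one of $j,l$ had slope $\le0$ and one had slope $\ge0$. This gives $\langle g^j,g^i\rangle=O(\theta)$, and hence $\langle x^0,g^j\rangle=O(\theta^2)$. So $x^0$ lies in a set of volume $O(\theta^4)$. The total probability is $O(m^3\theta^2\theta^4\cdot m^{3/2}\theta^4)$.

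- *Case $k\ge2$.* Now $|x^{k+1}|=O(\theta^4)$ uniformly in $k$. Given the close pair $g^j,g^l$, (4) confines $g^u$ to an area $O(\theta^5)$ that does not depend on $k$. The total probability for all $k\ge2$ together is $O(m^3\theta^2\theta^5)$.

All three bounds are $O(m^{-1/2}\ln^5m)$. □

**Remark 1.** Up to constants and logarithms, Theorem 6 bounds $|x^k|$ by $m^{-(k+1)/2}$. Table 1 of [6] reports $k=9$ for $m=1000$ and $k=6$ for $m=100000$. For these values the expression equals $10^{-15}$ and about $3\cdot10^{-18}$. This is consistent with an infinite iteration that was stopped at the level of rounding errors, and it would explain why the larger problem needed fewer steps. It is only an indication, since [6] does not state the stopping tolerance.

## 6. Conclusions

The Cauchy step solves the minimum circumscribed ball problem in finitely many steps for all planar data and for almost all spatial data. The dimensions of coordinate measurement are the largest for which termination is generic.

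In space the guarantee is weaker than for a rule that stops at the first new active point. The number of steps is not bounded in terms of $m$, and cospherical data can cause an infinite run with a limit radius close to $\sqrt2\,\bar r$. A short step is therefore not a safe stopping criterion, and the condition $c(x)=x$ should be tested.

We do not know the worst radius ratio on open sets of data for $n\ge4$. We also do not know whether the failure probability for random shells in these dimensions stays bounded away from zero as $m\to\infty$.
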